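# The Optimal Mixing Time of Discrete Diffusion in Irregular Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering algorithms based on diffusion rely on a mixing theorem, which bounds the time to reach stationarity in terms of the conductance φ. For the discrete diffusion on an irregular hypergraph H, Huber proved the bound O(log vol(H)/φ²). With n vertices and distinct hyperedges of size at most r, this bound can be as large as min{r, 1/φ}·log n/φ², and the known spectral methods give the same order.

We replace the factor min{r, 1/φ} by its logarithm. From every starting distribution, the diffusion mixes in time O(log n·log(2 + min{r, 1/φ})/φ²), whatever the volume. A finer form of this bound and a matching construction determine the worst-case mixing time up to an absolute constant, for every r, every accuracy and every conductance between 1/n and a small constant. In particular, the bound O(log n/φ²) known for graphs and regular hypergraphs is false for irregular hypergraphs. Finally, we show that our bound fails in the ℓ² distance, so it cannot be obtained through ℓ² mixing.

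## Contents

1. Introduction
2. Background
3. Mixing independently of the volume
4. Discussion of the mixing result
5. Conclusion and further work

## 1 Introduction

In local clustering we are given a vertex and look for a set of small conductance around it. The method of Spielman and Teng [16] spreads probability from the vertex and inspects the sweep cuts of the resulting vectors. Its analysis has two halves. A *leaking* result says that probability stays in a good cluster for a long time. A *mixing* result says that it cannot stay for long unless some sweep cut has small conductance. Any loss in the mixing time becomes a loss in the conductance of the output.

On hypergraphs the natural diffusion is nonlinear: each hyperedge moves probability from its densest vertex to its least dense one. Chan et al. [4] and Takai et al. [17] studied it in continuous time. Huber [6], extending unpublished work of Sheth et al. on regular hypergraphs, proved that a discrete version mixes in time O(log vol(H)/φ²).

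The volume of a hypergraph can be exponential in n, so Huber asked whether the bound O(log n/φ²) survives without regularity. He obtained it for a random starting vertex, and obtained O(log n/φ³) for an arbitrary one. He also asked whether large hyperedges provably speed up the discrete process.

This paper answers both questions. We show that the error decays at a rate proportional to the smallest hyperedge size. We also show that, for $n^{-0.99}\le\phi\le10^{-5}$ and hyperedges of size at most $r$, the worst-case mixing time is

$$\Theta\left(\frac{\log n\cdot\log\min\{r,1/\phi\}}{\phi^2}\right).$$

Section 2 defines the process and reviews earlier bounds. Section 3 proves the mixing theorem. Section 4 proves that it is optimal, and explains why spectral arguments fall short of it. Section 5 gives the consequence for sweep cuts and lists what remains open.

## 2 Background

We write log for the logarithm in base 2. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute. We make no attempt to optimize them.

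### 2.1 Hypergraphs

Let $H=(V,E)$ have $n\ge2$ vertices, none of them isolated, and $m$ hyperedges. As in Sections 3 and 4 of [6], the hypergraph is unweighted and $E\subseteq2^V$, so no hyperedge is repeated. All hyperedge sizes lie between the integers $s\ge1$ and $r$.

The degree $d(v)$ is the number of hyperedges containing $v$. We put $\mathrm{vol}(S)=\sum_{v\in S}d(v)$ and $\mathrm{vol}(H)=\mathrm{vol}(V)$. Let $\delta(S)$ be the number of hyperedges meeting both $S$ and $\bar S=V\setminus S$. The conductance of a nonempty proper subset is

$$\phi(S)=\frac{\delta(S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}}\le1,$$

and the conductance of $H$ is the minimum of these values. The stationary distribution is $\pi(v)=d(v)/\mathrm{vol}(H)$, and $\chi_v$ is the point mass at $v$.

### 2.2 The discrete diffusion

For $g:V\to\mathbb R$, let $\overline g(e)$ and $\underline g(e)$ be the maximum and the minimum of $g$ on $e$, and let $\Delta_eg=\overline g(e)-\underline g(e)$. Fix a step length $0<\tau\le\frac12$, called $dt$ in [6].

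In every hyperedge choose a maximizer $u_e$ and a minimizer $v_e$ of $g$, and define $g'$ by

$$d(v)g'(v)=d(v)g(v)+\tau\sum_{e\in E}\Delta_eg\cdot\big(\chi_{v_e}(v)-\chi_{u_e}(v)\big).\tag{1}$$

A *step from $g$* is any such $g'$, or any convex combination of them. If $g'$ is a step from $g$, then $ag'+b$ is a step from $ag+b$ for all real $a,b$.

A *diffusion* is a sequence of probability vectors $\mathbf p_0,\mathbf p_\tau,\mathbf p_{2\tau},\dots$ whose densities $f_t(v)=p_t(v)/d(v)$ are such that $f_{t+\tau}$ is a step from $f_t$. Breaking ties by vertex index gives the process of [6, Section 3.1]. Convex combinations also cover the process of Ameranis et al. [2] for the standard cut function.

### 2.3 Mixing and the Lovász–Simonovits curve

Sort the vertices by decreasing $f_t$. The nonempty proper prefixes of this order are the *sweep cuts* of $\mathbf p_t$. The Lovász–Simonovits curve $I_t$ [12] interpolates linearly between the points $(\mathrm{vol}(S),p_t(S))$, where $S$ runs over all prefixes. Every set $S$ satisfies $p_t(S)\le I_t(\mathrm{vol}(S))$, so

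$$\|\mathbf p_t-\pi\|_{TV}:=\max_S|p_t(S)-\pi(S)|=\max_k\Big(I_t(k)-\frac k{\mathrm{vol}(H)}\Big).$$

Write $\hat k=\min\{k,\mathrm{vol}(H)-k\}$. Theorem 4 of [6], with the constant given by its proof, states that conductance at least $\phi$ implies

$$I_t(k)\le\frac k{\mathrm{vol}(H)}+\sqrt{\hat k}\,\exp(-\phi^2t/4).\tag{2}$$

### 2.4 Other mixing results

Ameranis et al. [2] proved that their discrete diffusion converges in $\ell^2$ at a rate given by the nonlinear spectral gap. This gap is $\Omega(\phi^2)$ by Chan et al. [4]. For $r$-uniform hypergraphs it is $\Omega(r\phi^2)$ by Kapralov et al. [10]. Together these results give mixing time $O(\log n/\phi^2)$ for uniform hypergraphs. When small and large hyperedges are both present, they give $O(\log\mathrm{vol}(H)/\phi^2)$, as (2) does. Kamal and Bagchi [7, 8] proved a Lovász–Simonovits theorem and Cheeger inequalities for a different, linear, averaging process.

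Several ideas used below have precedents.

- The gain from large hyperedges is the phenomenon behind the Cheeger inequality of [10].
- For Markov chains, summing a mixing time over scales is due to Lovász and Kannan [11], with refinements in [9, 5, 1]. These results concern a fixed linear chain, so they do not apply to (1).
- Orlicz norms and general convex entropies were used for Markov semigroups by Roberto and Zegarlinski [15] and by Cattiaux and Guillin [3].
- Dyadic truncation goes back to Maz'ya [13], and bounding displacement by entropy goes back to Nash [14].

Our proofs do not rely on any theorem from these works.

## 3 Mixing independently of the volume

For $0<\phi\le1$ define

$$N=2+\phi n,\qquad R=\min\{r,\ 1/\phi,\ N^2\},\qquad\Lambda=\log N\cdot\log(2+R/s).\tag{3}$$

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Take any diffusion on $H$, and suppose that all sweep cuts of $\mathbf p_0,\dots,\mathbf p_t$ have conductance at least $\phi$. Then for all $k\in[0,\mathrm{vol}(H)]$,*

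$$I_t(k)\le\frac k{\mathrm{vol}(H)}+40\min\Big\{\sqrt{1+\phi\hat k},\ \exp(Cs\Lambda)\Big\}\exp(-cs\phi^2t).$$

The hypothesis holds in particular when $H$ has conductance at least $\phi$. The first term of the minimum recovers (2) up to constants, with an extra factor $s$ in the rate. The second term does not involve the volume, and it gives the following bound at once.

**Corollary 2.** *Under the same hypothesis, $\|\mathbf p_t-\pi\|_{TV}\le\varepsilon$ for $0<\varepsilon<1$ as soon as*

$$t\ge C'\left(\frac{\Lambda}{\phi^2}+\frac{\log(1/\varepsilon)}{s\phi^2}\right),$$

*where $C'$ is an absolute constant.*

The idea is the following. There are few small subsets of $V$, so a cut with $2^i$ hyperedges consists mostly of hyperedges of size at least about $i/\log n$. Large hyperedges consume volume, so they must reach far along the sweep order, and then they carry more probability. The $i$-th scale should therefore cost time about $\log n/(i\phi^2)$, and these costs form a harmonic sum.

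The difficulty is that probability is present at many scales at once, and the process is nonlinear, so we cannot follow its parts separately. We will build a single norm that weights each scale according to its speed, and prove that this norm contracts.

From now on we assume the hypothesis of Theorem 1, and we write $L=\log N\ge1$.

### 3.1 Preliminaries

We first measure how much a convex function loses in one step.

**Lemma 3.1.** *Let $g'$ be a step from $g$. Then $\min g\le g'\le\max g$. Let $\Theta$ be convex with a Lipschitz derivative on $[\min g,\max g]$. Suppose that, for each $e$, we have $\Theta''\ge\gamma_e\ge0$ almost everywhere on a subinterval of $[\underline g(e),\overline g(e)]$ of length $\ell_e$. Then*

$$\sum_vd(v)\Theta(g(v))-\sum_vd(v)\Theta(g'(v))\ge\frac\tau2\sum_e\gamma_e\ell_e^2.$$

*Proof.* By convexity we may assume that $g'$ has the form (1). Let $g_e$ be the restriction of $g$ to $e$, lowered by $\tau\Delta_eg$ at $u_e$ and raised by the same amount at $v_e$. Then $g'(v)$ is the average of $g_e(v)$ over the $d(v)$ hyperedges containing $v$. This proves the first claim.

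For a given $e$ write $a=\underline g(e)$, $b=\overline g(e)$ and $\Delta=b-a$. By Jensen's inequality, the loss is at least the sum over $e$ of

$$\Theta(a)+\Theta(b)-\Theta(a+\tau\Delta)-\Theta(b-\tau\Delta)=\int_a^b\Theta''(x)\min\{x-a,\,b-x,\,\tau\Delta\}\,dx.$$

This identity is immediate for affine functions and for the functions $y\mapsto(y-x)_+$, and it follows in general from Taylor's formula.

Since $\tau\le\frac12$, the minimum is at least $2\tau\min\{x-a,b-x\}$. The integral of $\min\{x-a,b-x\}$ over a subinterval of length $\ell_e$ is at least $\ell_e^2/4$. □

The absence of repeated hyperedges enters only through the next fact.

**Fact 3.2.** *A set of at most $\nu$ vertices contains at most $2^\nu$ hyperedges. For real $q\ge0$ and $y\ge1$, it contains at most $y^q\exp(\nu/y)$ hyperedges of size at most $q$.*

*Proof.* The first claim is clear. For a set $U$ we have $\sum_{j\le q}\binom{|U|}j\le y^q(1+1/y)^{|U|}$, which gives the second. □

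The following is a variant of [6, Lemmas 4.4 and 4.5].

**Lemma 3.3.** *We have $s\le4/\phi$ and $\log(\phi\,\mathrm{vol}(H))\le13L/\phi$.*

*Proof.* We claim that $\mathrm{vol}(H)\le4m/\phi$. This is clear if $\mathrm{vol}(H)\le4m$. Otherwise every degree is at most $m<\mathrm{vol}(H)/4$. Then some sweep cut $S$ of $\mathbf p_0$ has volume between $\mathrm{vol}(H)/4$ and $\mathrm{vol}(H)/2$, and so $m\ge\delta(S)\ge\phi\,\mathrm{vol}(H)/4$.

Thus the average hyperedge size is at most $4/\phi$, which bounds $s$. It also follows that at least half of the hyperedges have size at most $8/\phi$. Fact 3.2 with $y=N$ gives $m\le2N^{8/\phi}\exp(1/\phi)$. Hence

$$\log(\phi\,\mathrm{vol}(H))\le\log(4m)\le3+8L/\phi+2/\phi\le13L/\phi.\qquad\square$$

### 3.2 A norm that changes with the scale

We define recursively, for integers $i\ge0$, numbers $B_i$ and $\rho_i$. One should think of $B_i$ as the size of a cut at scale $i$, and of $\rho_i\phi^2$ as the speed of the diffusion at that scale.

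Put $i_0=64N^2\ge256$, $z_i=i/(16L)$ and $B_0=1$. Given $B_i$, let

$$\sigma_i=\begin{cases}z_i\max\{1,z_i/r\}&\text{if }i\le i_0,\\[2pt]\big(i^{-2}+\phi n_i/i\big)^{-1}&\text{if }i>i_0,\end{cases}$$

where, for $i>i_0$, $n_i$ is the number of vertices with $B_i/i^5<d(v)\le B_ii^5$. Then let

$$\rho_i=\max\{s,\min\{\sigma_i,4/\phi\}\},\qquad\alpha_i=\frac s{2\rho_i},\qquad B_{i+1}=\frac{2B_i}{1-\alpha_i}.$$

By Lemma 3.3 we have $s\le\rho_i\le4/\phi$. So $s\phi/8\le\alpha_i\le\frac12$ and $2B_i\le B_{i+1}\le4B_i$. Define

$$\beta_j=\frac{2^j}{B_j}=\prod_{i<j}(1-\alpha_i).$$

These numbers tend to zero, and $\alpha_i\beta_i=\beta_i-\beta_{i+1}$. Therefore $\sum_{i\ge j}\alpha_i\beta_i=\beta_j$.

Let $\zeta$ be the continuously differentiable function that vanishes on $(-\infty,\frac14]$, has $\zeta''=1$ on $(\frac14,1)$, and is affine on $[1,\infty)$. It satisfies $0\le\zeta'\le1$, and $\zeta(x)\ge x/4$ for $x\ge1$. Define

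$$\Psi(x)=\sum_{i\ge0}\frac{\alpha_i}{B_i}\zeta(2^ix),\qquad F(g)=\phi\sum_vd(v)\Psi(g(v)),\qquad\|g\|=\inf\{a>0:F(g/a)\le1\}.$$

Thus $\|g\|$ is an Orlicz norm of the positive part of $g$.

**Lemma 3.4.** *For $x\ge0$, $a\ge1$ and integers $j\ge0$:*

1. *$\Psi(x)\le x$, and $\Psi(x)\le2\beta_jx$ if $x\le2^{-j}$;*
2. *$\Psi(x)\ge\beta_jx/4$ if $x\ge2^{-j}$;*
3. *$\Psi(ax)\le a^{16}\Psi(x)$.*

*Proof.* We have $\Psi'(x)=\sum_i\alpha_i\beta_i\zeta'(2^ix)\le1$. If $x\le2^{-j}$, only indices $i\ge j-1$ contribute, so $\Psi'(x)\le2\beta_j$. This proves part 1.

For part 2, keep only the terms $i\ge j$ and use $\zeta(2^ix)\ge2^ix/4$.

For $2^{-j-1}\le x\le2^{-j}$ we now get $\Psi'(x)\le2\beta_j\le4\beta_{j+1}\le16\Psi(x)/x$. For $x\ge1$ we get $\Psi'(x)\le1\le4\Psi(x)/x$. Integrating $\Psi'/\Psi\le16/x$ gives part 3. □

We now state the two main lemmas and deduce the theorem. They are proved in Sections 3.3 and 3.4.

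**Lemma 3.5.** *Let $g'$ be a step from $g$. Then $\|g'\|\le\|g\|$. If moreover $\delta(\{g>x\})\ge\phi\,\mathrm{vol}(\{g>x\})$ for all $x>0$, then*

$$\|g'\|\le\exp(-2^{-30}\tau s\phi^2)\,\|g\|.$$

**Lemma 3.6.** *If $j\le1+13L/\phi$, then $1/\beta_j\le\exp(Cs\Lambda)$ for an absolute constant $C$.*

*Proof of Theorem 1.* We first choose a centre around which the diffusion contracts on both sides. For each time $u\in\{0,\tau,\dots,t-\tau\}$, let $\mu_u$ be a median of $f_u$ under $\pi$. By Markov's inequality, $0\le\mu_u\le2/\mathrm{vol}(H)$. Let $\mu$ be a median of the list $(\mu_u)$, with $\mu=0$ if $t=0$. Put $g_u=f_u-\mu$ for $u\le t$.

At least half of the steps have $\mu_u\le\mu$. At these steps, every nonempty set $\{g_u>x\}$ with $x>0$ is a sweep cut of volume at most $\mathrm{vol}(H)/2$. So the contraction in Lemma 3.5 applies to $g_u$.

At least half of the steps have $\mu_u\ge\mu$. At these steps the contraction applies to $-g_u$, whose nonempty positive level sets are complements of sweep cuts and have volume at most $\mathrm{vol}(H)/2$.

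Neither norm ever increases. Since $\Psi(x)\le x_+$, we have $\|g_0\|\le\phi$ and $\|-g_0\|\le2\phi$. We conclude that

$$\|g_t\|,\ \|-g_t\|\le2\phi\omega,\qquad\text{where }\omega=\exp(-2^{-31}s\phi^2t).\tag{4}$$

Next we pass from the norm to sets. Define $G(k)=\inf_{j\ge0}(\phi k2^{-j}+4/\beta_j)$. This function is concave and nondecreasing, and $G(k)/k$ is nonincreasing. By Lemma 3.4, every real $x$ satisfies $x\le2^{-j}+4\Psi(x)/\beta_j$. So, for every $g$ and every set $S$ of volume $k$,

$$\phi\sum_{v\in S}d(v)g(v)\le G(k)\|g\|.$$

Together with (4), this gives

$$\begin{aligned}p_t(S)-\pi(S)&=\pi(\bar S)\sum_{v\in S}d(v)g_t(v)-\pi(S)\sum_{v\in\bar S}d(v)g_t(v)\\&\le2\omega\big(\pi(\bar S)G(k)+\pi(S)G(\mathrm{vol}(H)-k)\big)\le4\omega G(\hat k).\end{aligned}$$

The last inequality uses the monotonicity of $G(k)/k$. The function $k\mapsto G(\hat k)$ is concave, so linear interpolation gives $I_t(k)\le k/\mathrm{vol}(H)+4\omega G(\hat k)$ for all $k$.

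Finally, let $j$ be the least index with $B_j\ge\phi\hat k$. Then $G(\hat k)\le5/\beta_j$. Since $\beta_j\ge2^{-j}$, we have

$$\beta_j^{-2}\le B_j\le4(1+\phi\hat k).$$

Also, either $j=0$ or $2^{j-1}\le B_{j-1}<\phi\,\mathrm{vol}(H)$. By Lemma 3.3, $j\le1+13L/\phi$, and so Lemma 3.6 gives $1/\beta_j\le\exp(Cs\Lambda)$. These two bounds on $1/\beta_j$ prove the theorem. □

### 3.3 Contraction in one step

We begin with a single scale. For $h:V\to\mathbb R$, let $\ell_e$ be the length of $[\underline h(e),\overline h(e)]\cap[\frac14,1]$, and put

$$\mathcal E(h)=\sum_e\ell_e^2,\qquad\delta_*(h)=\min_{1/2\le x\le3/4}\delta(\{h>x\}).$$

**Lemma 3.7.** *Let $W=\{h>\frac14\}$, $X\subseteq V$, $\rho\ge1$ and $0<\theta\le\frac14$. Suppose that every set of at most $16\theta|W\setminus X|$ vertices contains at most $Z$ hyperedges of size less than $\rho$. Then*

$$\mathcal E(h)\ge\theta\left(\frac{\delta_*(h)-Z}8-\frac{\theta\,\mathrm{vol}(W)}\rho-\theta\,\mathrm{vol}(X)\right).$$

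*Proof.* We may assume $\delta_*(h)\ge Z$. Call a level $x\in[\frac12,\frac34]$ *sparse* if at most $16\theta|W\setminus X|$ vertices $v\in W\setminus X$ satisfy $|h(v)-x|<\theta$. Each vertex satisfies this inequality on a set of levels of measure at most $2\theta$. By Markov's inequality, the sparse levels have measure at least $\frac14-\frac18=\frac18$.

Consider the hyperedges cut by $\{h>x\}$ for some $x\in[\frac12,\frac34]$. Each is cut on a set of such levels of measure at most $\ell_e$. Suppose that $e$ is cut at level $x$ and that $\ell_e<\theta$. Since $[x-\theta,x+\theta]\subseteq[\frac14,1]$, all vertices of $e$ satisfy $|h(v)-x|<\theta$. In particular $e\subseteq W$.

We divide the hyperedges under consideration into three classes.

- Those with $\ell_e\ge\theta$. Their lengths $\ell_e$ sum to at most $\mathcal E(h)/\theta$.
- Those with $\ell_e<\theta$ that have size at least $\rho$ or meet $X$. There are at most $\mathrm{vol}(W)/\rho+\mathrm{vol}(X)$ of them.
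- The others. They lie in $W\setminus X$ and have size less than $\rho$, so at most $Z$ of them are cut at any sparse level.

At each sparse level, at least $\delta_*(h)-Z$ hyperedges of the first two classes are cut. Integrating over the sparse levels gives

$$\frac{\delta_*(h)-Z}8\le\frac{\mathcal E(h)}\theta+\theta\Big(\frac{\mathrm{vol}(W)}\rho+\mathrm{vol}(X)\Big).\qquad\square$$

*Proof of Lemma 3.5.* If $g\le0$, then $g'\le0$ and both norms vanish. Otherwise we rescale so that $\|g\|=1$, and then $F(g)=1$ by continuity. Put $h_i=2^ig$. Applying Lemma 3.1 to $\zeta$ and each $h_i$ gives

$$1-F(g')\ge\frac{\tau\phi}2\sum_i\frac{\alpha_i}{B_i}\mathcal E(h_i)\ge0.\tag{5}$$

This proves the first claim. For the second, write

$$\kappa_i=\phi\,\mathrm{vol}(\{g>2^{-i}\}),\qquad\delta_i=\delta_*(h_i),\qquad W_i=\{h_i>\tfrac14\}.$$

Then $\phi\,\mathrm{vol}(W_i)=\kappa_{i+2}$, and the hypothesis gives $\delta_i\ge\kappa_i$.

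*Step 1: volumes and cuts.* We show that

$$\sum_i\frac{\kappa_{i+2}}{B_i}\le128\qquad\text{and}\qquad\sum_i\frac{\delta_i}{B_i}\ge\frac18.\tag{6}$$

For a vertex with $g(v)>0$, let $i(v)$ be the least $i\ge0$ with $g(v)>2^{-i}$. By Lemma 3.4,

$$\sum_{i\ge i(v)}\frac1{B_i}\le\frac2{B_{i(v)}}\le8\Psi(g(v)).$$

Multiplying by $\phi d(v)$ and summing gives $\sum_i\kappa_i/B_i\le8$. The first bound follows, since $B_{i+2}\le16B_i$.

If $\max g>1$, then $\delta_0$ is a positive integer, and the second bound holds because $B_0=1$. Otherwise every $i(v)$ is at least 1, and Lemma 3.4 gives $\Psi(g(v))\le2/B_{i(v)-1}\le8/B_{i(v)}$. Hence $1=F(g)\le8\sum_i\kappa_i/B_i\le8\sum_i\delta_i/B_i$.

*Step 2: small hyperedges.* Put $\eta=2^{-16}$ and $\theta_i=\eta\rho_i\phi\le\frac14$. We choose $X_i$ and $Z_i$ so that Lemma 3.7 applies to $h_i$ with parameters $\rho_i$ and $\theta_i$.

If $\rho_i=s$, take $X_i=\emptyset$ and $Z_i=0$. Otherwise $\sigma_i\ge\rho_i>1$, which forces $i>16$. We claim that $Z_i=2^{i/2}$ then works. The sets to be considered have at most

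$$\nu_i=16\theta_i|W_i\setminus X_i|\le2^{-12}\sigma_i\phi|W_i\setminus X_i|$$

vertices. We apply Fact 3.2 in three cases.

- *$i\le i_0$ and $z_i\le r$.* Take $X_i=\emptyset$. Then $\nu_i\le z_iN/2$ and $\rho_i\le z_i$. With $q=z_i$ and $y=N$, the number of hyperedges is at most $(2N)^{z_i}\le N^{2z_i}=2^{i/8}$.

- *$i\le i_0$ and $z_i>r$.* Take $X_i=\emptyset$, $q=r$ and $y=N(z_i/r)^2$. Then $\nu_i\le ry/2$, and the number of hyperedges is at most
$$(2y)^r\le N^{2r}(z_i/r)^{2r}\le N^{2z_i}2^{2z_i}\le N^{4z_i}=2^{i/4}.$$

- *$i>i_0$.* Take $X_i=\{v:d(v)\le B_i/i^5\}$. A vertex of $W_i\setminus X_i$ is either counted by $n_i$ or has degree greater than $B_ii^5$. So (6) gives
$$\phi|W_i\setminus X_i|\le\phi n_i+\frac{\kappa_{i+2}}{B_ii^5}\le\phi n_i+\frac{128}{i^5}\le\frac i{\sigma_i}.$$
Hence $\nu_i\le i/2$, and the number of hyperedges is at most $2^{i/2}$.

The set $X_i$ is nonempty only in the last case. There $\rho_i\le\sigma_i\le i^2$ and $\phi\,\mathrm{vol}(X_i)\le\phi nB_i/i^5\le B_i/i^4$. Using also $B_i\ge2^i$, we obtain

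$$\sum_i\frac{Z_i}{B_i}\le\sum_{i>16}2^{-i/2}\le\frac1{16},\qquad\sum_i\frac{\rho_i\phi\,\mathrm{vol}(X_i)}{B_i}\le\sum_{i>i_0}i^{-2}\le1.\tag{7}$$

*Step 3: summing over the scales.* The product $\alpha_i\theta_i=\eta s\phi/2$ does not depend on $i$. We insert Lemma 3.7 into (5), and then use (6) and (7):

$$\begin{aligned}1-F(g')&\ge\frac{\eta\tau s\phi^2}4\sum_i\frac1{B_i}\Big(\frac{\delta_i-Z_i}8-\eta\kappa_{i+2}-\eta\rho_i\phi\,\mathrm{vol}(X_i)\Big)\\&\ge\frac{\eta\tau s\phi^2}4\Big(\frac1{128}-129\eta\Big)\ge2^{-26}\tau s\phi^2.\end{aligned}$$

Let $a=\exp(-2^{-30}\tau s\phi^2)$. Part 3 of Lemma 3.4 gives $F(g'/a)\le a^{-16}F(g')\le1$. Therefore $\|g'\|\le a$. □

### 3.4 The total cost of the scales

*Proof of Lemma 3.6.* Since $\alpha_i\le\frac12$, we have

$$\ln\frac1{\beta_j}\le2\sum_{i<j}\alpha_i=s\sum_{i<j}\frac1{\rho_i}\le s\Big(\frac{j\phi}4+\sum_{i<j}\min\Big\{\frac1s,\frac1{\sigma_i}\Big\}\Big),$$

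where $1/\sigma_0=\infty$. The term $j\phi/4$ is $O(L)$. We split the remaining sum into three ranges.

- *$i\le\min\{i_0,16Lr\}$.* Since also $i\le13L/\phi$, we have $i\le64LR$. The terms equal $\min\{1/s,16L/i\}$. Those with $i\le\lceil16Ls\rceil$ sum to $O(L)$, and the others sum to $O(L\log(2+R/s))$.

- *$16Lr<i\le i_0$.* The terms are at most $r(16L)^2/i^2$, and they sum to $O(L)$.

- *$i>i_0$.* The terms are at most $i^{-2}+\phi n_i/i$. Fix a vertex $v$ counted by some $n_i$, and let $i^*$ be the largest such index. It exists because $B_i/i^5\to\infty$. If $n_i$ counts $v$, then $B_{i^*}/(i^*)^5<d(v)\le B_ii^5$, so $2^{i^*-i}\le(i^*)^{10}$. As $i^*>256$, this gives $i\ge i^*-10\log i^*\ge i^*/2$. Thus $v$ contributes at most
$$\frac{2(1+10\log i^*)}{i^*}=O(i_0^{-1/2})=O(1/N)$$
to $\sum_in_i/i$. The whole range contributes $O(1+\phi n/N)=O(1)$.

The three ranges add up to $O(\Lambda)$. □

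This completes the proof of Theorem 1.

**Observation 3.8.** If repeated hyperedges are allowed, we can run the same proof with $\rho_i=s$ for all $i$. Fact 3.2 is then not needed, and Theorem 1 holds with the first term of the minimum. The second term cannot hold in that setting, by the path with exponentially growing multiplicities in [6, Section 4.1.2].

## 4 Discussion of the mixing result

### 4.1 Can the second logarithm be removed?

Corollary 2 has a factor $\log(2+R/s)$ that is absent for graphs and for regular hypergraphs. We show that every factor in the corollary is necessary when hyperedges of size two are allowed. In this section $\Lambda$ is given by (3) with $s=2$.

**Theorem 3.** *Let $r\ge2$, $1/n\le\phi\le10^{-5}$ and $0<\varepsilon\le\frac14$. There is a hypergraph with at most $n$ vertices, hyperedge sizes between $2$ and $r$, and conductance at least $\phi$, and there is a vertex $v_0$ in it, with the following property. For every diffusion with $\mathbf p_0=\chi_{v_0}$,*

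$$\|\mathbf p_t-\pi\|_{TV}\le\varepsilon\quad\Longrightarrow\quad t=\Omega\left(\frac{\Lambda+\log(1/\varepsilon)}{\phi^2}\right).$$

Since $\Lambda$ is nondecreasing in $n$, this matches Corollary 2. So the worst-case mixing time over this class is $\Theta((\Lambda+\log(1/\varepsilon))/\phi^2)$, for every step length and every way of breaking ties.

#### 4.1.1 A path with growing hyperedges

Put

$$P=\Big\lfloor\frac1{17\phi}\Big\rfloor,\quad b=1+\Big\lfloor\frac{\log(\phi n)}4\Big\rfloor,\quad J=\Big\lfloor\min\Big\{r-1,\sqrt{\phi n},\frac P{160}\Big\}\Big\rfloor,\quad A=b\sum_{j=1}^J\frac1j.$$

We have $J\ge1$, $\log N\le6b$ and $R=O((J+1)^4)$. Hence $A\ge b\ln(J+1)=\Omega(\Lambda)$.

The hypergraph $H^*$ consists of *stages* $a=1,\dots,bJ$. Let $j_a=\lceil a/b\rceil$. Stage $a$ has $\lceil P/j_a\rceil\le2P/j_a$ *blocks*. We number all blocks $1,\dots,K$ in the order of their stages, so that $K\ge PA$. The construction is as follows.

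1. Take *spine* vertices $v_0,\dots,v_K$.
2. For block $i$, lying in stage $a$, take $j_a$ disjoint groups of $2^b$ new vertices. Choose $2^a$ distinct sets $T$, each with one vertex from every group. This is possible because $bj_a\ge a$.
3. For each chosen $T$, add the hyperedges $T\cup\{v_{i-1}\}$ and $T\cup\{v_i\}$. Discard the new vertices that are not used.
4. Join $v_0$ to $P$ new leaves by *pendant* edges of size two.

The *weight* of a family of hyperedges is the sum of their sizes. A block in stage $a$ has weight $2^{a+1}(j_a+1)$, which is nondecreasing in $a$. Stage $a$ has weight between $2P2^a$ and $8P2^a$. Stage 1 has weight exactly $8P$, and the pendant edges have weight $2P$.

**Claim 4.1.** *$H^*$ has at most $n$ vertices, hyperedge sizes between $2$ and $r$, and conductance at least $\phi$.*

*Proof.* The sizes lie between $2$ and $J+1\le r$. Since $b2^b\le4^b\le4\sqrt{\phi n}$, the number of vertices is at most

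$$1+P+\sum_a\frac{2P}{j_a}(1+j_a2^b)\le4PbJ2^b\le16P\phi n\le n.$$

Consider a cut, and let $S$ be the side not containing $v_K$. The cut hyperedges contribute at most $J\delta(S)$ to $\mathrm{vol}(S)$. Every hyperedge contains a spine vertex, so if $S$ has no spine vertex there is no other contribution.

Otherwise let $v_{i-1}$ be the last spine vertex in $S$, and let $a$ be the stage of block $i$. For each set $T$ of this block, at least one of its two hyperedges is cut. So $\delta(S)\ge2^a$. The hyperedges inside $S$ are pendant or belong to stages $1,\dots,a$. Their weight is at most $16P2^a\le16P\delta(S)$.

In both cases $\mathrm{vol}(S)\le17P\delta(S)\le\delta(S)/\phi$. □

#### 4.1.2 The diffusion on this path is slow

Define a *position* $x(v)$ by $x(v_i)=i$, by $x(v)=i-\frac12$ for the other vertices of block $i$, and by $x(v)=0$ for the leaves. Positions within a hyperedge differ by at most $\frac12$.

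**Lemma 4.2.** *If a diffusion on $H^*$ starts at $\chi_{v_0}$ and $\|\mathbf p_t-\pi\|_{TV}\le\frac14$, then $t\ge AP^2/8000$.*

*Proof.* Put $g_u=Pf_u$. Then $\sum_vd(v)g_u(v)=P$. Since $d(v_0)\ge P$, Lemma 3.1 gives $0\le g_u\le1$. In this proof, $u$ runs over $0,\tau,\dots,t-\tau$ and $e$ runs over the non-pendant hyperedges. Define

$$Y=\tau\sum_u\sum_e\Delta_eg_u.$$

*Mixing forces $Y$ to be large.* The set $\{x\ge\lfloor K/2\rfloor\}$ contains the last half of the blocks. The blocks carry at least $\frac45$ of the total weight, so this set has stationary probability at least $\frac25$. Its probability at time $t$ is then at least $\frac3{20}$, and so

$$\sum_vp_t(v)x(v)\ge\frac K{20}\ge\frac{PA}{20}.$$

On the other hand, the mean position starts at $0$, and by (1) it grows by at most $Y/(2P)$ in total. Hence

$$Y\ge AP^2/10.\tag{8}$$

*An entropy limits the growth of $Y$.* Define $\Theta$ on $[0,1]$ by $\Theta(0)=\Theta'(0)=0$ and

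$$\Theta''(y)=\max_{1\le j\le J}\frac1{j(y+4^{-bj})}.$$

Let $1\le i\le J$ and $4^{-bi}\le y\le4^{-b(i-1)}$. The terms with $j\ge i$ are at most $1/(iy)$. The terms with $j<i$ are at most $4^{bj}/j\le4^{b(i-1)}/(i-1)\le2/(iy)$. So the integral of $\Theta''$ over this interval is at most $3b/i$. Its integral over $[0,4^{-bJ}]$ is at most $1$.

It follows that $0\le\Theta(y)\le4Ay$, so $\sum_vd(v)\Theta(g_0(v))\le4AP$. Put $j_e=|e|-1$ and $w_{u,e}=j_e(\overline{g_u}(e)+4^{-bj_e})$. Then $\Theta''\ge1/w_{u,e}$ on $[\underline{g_u}(e),\overline{g_u}(e)]$. Summing Lemma 3.1 over all steps gives

$$\tau\sum_u\sum_e\frac{(\Delta_eg_u)^2}{w_{u,e}}\le8AP.\tag{9}$$

We now bound $\sum_ew_{u,e}$. We have $\sum_ej_e\underline{g_u}(e)\le\sum_vd(v)g_u(v)=P$. Stage $a$ has at most $4P2^a/j_a$ hyperedges, so $\sum_ej_e4^{-bj_e}\le\sum_a4P2^{-a}\le4P$. Therefore

$$\sum_ew_{u,e}\le5P+J\sum_e\Delta_eg_u.$$

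By (9) and the Cauchy–Schwarz inequality,

$$Y^2\le8AP\,(5Pt+JY).$$

Since $J\le P/160$, inequality (8) gives $8APJ\le Y/2$. Hence $Y^2\le80AP^2t$. Using (8) once more yields $t\ge AP^2/8000$. □

*Proof of Theorem 3.* If $\Lambda\ge\log(1/\varepsilon)$, take $H^*$ and apply Claim 4.1 and Lemma 4.2.

Otherwise take the cycle on $\lfloor1/\phi\rfloor\le n$ vertices. Its conductance is at least $\phi$, and the diffusion on it is a lazy random walk. Place the vertices evenly on the unit circle with $v_0$ at angle zero, and let $\xi(v)$ be the cosine of the angle of $v$. Then $\xi$ has stationary mean zero, and it is an eigenfunction of one step with eigenvalue $1-O(\tau\phi^2)$. So

$$2\|\mathbf p_t-\pi\|_{TV}\ge\sum_vp_t(v)\xi(v)\ge\exp(-O(\phi^2t)).$$

This gives $t=\Omega(\log(1/\varepsilon)/\phi^2)$. □

### 4.2 Could a spectral argument give the same result?

The spectral bounds of Section 2.4 control the $\ell^2$ distance to stationarity. In that distance, the order $\log n/\phi^3$ cannot be improved.

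**Proposition 4.3.** *Let $n^{-1/3}\le\phi\le10^{-5}$ and $r=n$. If a diffusion on $H^*$ starts at $\chi_{v_0}$ and satisfies $\sum_v(p_t(v)-\pi(v))^2/\pi(v)\le1$, then $t=\Omega(\log n/\phi^3)$.*

*Proof.* Here $J=\lfloor P/160\rfloor\ge36$ and $b\ge\frac16\log n$. Let $S=\{x<P\}$. The hyperedges meeting $S$ are pendant or belong to stage 1, so they all have size two. We have $\mathrm{vol}(S)\le10P$ and $\mathrm{vol}(H^*)\ge2P2^{bJ}$. Hence $\pi(S)\le5\cdot2^{-bJ}$.

Let $\gamma\le2/P$ be the least positive number with $\cos(\gamma P)=0$. Put $\xi(v)=\cos(\gamma x(v))$ on $S$, and $\xi=0$ elsewhere. Write $w\sim v$ if $\{v,w\}$ is an edge meeting $S$. By (1),

$$\sum_v(p_{u+\tau}(v)-p_u(v))\xi(v)=\tau\sum_vf_u(v)\sum_{w\sim v}(\xi(w)-\xi(v)).$$

For $v\notin S$ the inner sum is nonnegative. For $v\in S$, the average of $\xi$ over the neighbours of $v$ is at least $\cos(\gamma/2)\xi(v)\ge(1-\frac1{2P^2})\xi(v)$. Therefore

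$$p_t(S)\ge\sum_vp_t(v)\xi(v)\ge\Big(1-\frac\tau{2P^2}\Big)^{t/\tau}\ge\exp(-t/P^2).$$

The hypothesis says that $\sum_vp_t(v)^2/\pi(v)\le2$. By the Cauchy–Schwarz inequality, $p_t(S)^2\le2\pi(S)\le10\cdot2^{-bJ}$. So $t=\Omega(bJP^2)=\Omega(\log n/\phi^3)$. □

On the same hypergraph, Corollary 2 gives mixing in total variation in time $O(\log n\log(1/\phi)/\phi^2)$. By then almost all of the probability has left the small hyperedges, but the remainder still dominates the $\ell^2$ distance.

## 5 Conclusion and further work

We have determined the worst-case mixing time of the discrete diffusion in terms of the number of vertices, the conductance, the largest hyperedge size and the accuracy. Theorem 1 uses only the sweep cuts met along the way, so it also provides the mixing half of a clustering analysis.

**Corollary 4.** *If $t\ge2$ and $p_t(S)-\pi(S)\ge\frac14$ for some set $S$, then some sweep cut of $\mathbf p_0,\dots,\mathbf p_t$ has conductance $O\big(\sqrt{\log n\cdot\log t/t}\big)$.*

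*Proof.* Let $\phi$ be the least conductance of these sweep cuts. If $\phi\le1/t$, we are done. Otherwise Corollary 2 with $\varepsilon=\frac15$ gives $\phi^2t=O(\log n\cdot\log(2+1/\phi))=O(\log n\cdot\log t)$. □

Suppose that a cluster of small conductance $\phi^*$ and at most half the volume keeps three quarters of the probability for a time of order $1/\phi^*$. Then a sweep cut has conductance $O(\sqrt{\phi^*\log n\log(1/\phi^*)})$, with no dependence on the volume. That the cluster keeps this probability is a leaking statement, and we do not prove one here.

Two questions about mixing also remain. For $\phi<1/n$, Corollary 2 gives $O(1/\phi^2)$ at constant accuracy, but Theorem 3 does not cover that range. Theorem 3 also uses hyperedges of size two, so it does not determine the optimal dependence on the smallest size $s$.
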